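\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\NICE}{\mathrm{NICE}}
\newcommand{\IND}{\mathrm{IND}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Av}{\mathcal{A}}

\begin{document}

\title{Equivalence of Mini-batch Sampling Strategies\\ for SGD on Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling with replacement, $\tau$-nice sampling and independent sampling have nearly the same expected smoothness constants, and Kawamoto and Iiduka observed that they give nearly the same learning curves. We ask whether the curves must agree. For $n$ smooth, convex, nonnegative losses and batch size $\tau$, put $\eps=\tau^{-1/4}+\sqrt{\tau/n}$. We prove three results. (i) Each sampler reproduces the expected loss curve of each other sampler, with time-averaged relative error $O(\eps)$, after the step sizes are multiplied by factors $1\pm\eps$. This holds on every such problem, in every dimension and for every number of steps, without strong convexity. (ii) The order of $\eps$ is optimal, although the expected smoothness constants agree to within $1/\tau+\tau/n$. (iii) The adjustment of the step size cannot be omitted. At a common step size, the optimality gap under independent sampling can exceed the gap under the other two samplers by an arbitrarily large factor, and the training losses can stay a constant factor apart as $\eps\to0$. Such step sizes are rare on every problem.
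\end{abstract}

\section{Introduction}

\subsection{Background}

Stochastic gradient descent (SGD) minimizes an average $f=\frac1n\sum_{i=1}^n f_i$ of losses by following the gradients of random mini-batches. An implementation has to fix a rule for drawing these mini-batches.

\subsubsection*{Expected smoothness.}
The usual way to account for this rule is the expected smoothness (ES) condition \cite{gower,khaled},
\[
\E\|g(x)\|^2\le 2A(f(x)-f^\star)+B\|\nabla f(x)\|^2+C,
\]
where $g(x)$ is the stochastic gradient and $f^\star=\inf f$. The constants are known for sampling with replacement (WR), $\tau$-nice sampling (NICE) and independent sampling (IND); see \cite{khaled} and \cite[Section 2]{kawamoto}. With uniform probabilities, expected batch size $\tau$ and $L_{\max}$-smooth components, they are
\[
A_{\WR}=\frac{L_{\max}}{\tau},\qquad
A_{\NICE}=\frac{n-\tau}{n-1}\,\frac{L_{\max}}{\tau},\qquad
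A_{\IND}=\frac{n-\tau}{n}\,\frac{L_{\max}}{\tau}.
\]
In all three cases $1-1/\tau\le B\le1$ and $C=2A\Delta^{\inf}$, where $\Delta^{\inf}=f^\star-\frac1n\sum_i\inf f_i$. For $1\ll\tau\ll n$, the samplers therefore satisfy almost the same convergence bounds.

\subsubsection*{Macroscopic equivalence.}
Kawamoto and Iiduka \cite[Section 4.2]{kawamoto} trained a network with these three samplers and a standard data loader, and obtained almost indistinguishable curves. They call this \emph{macroscopic equivalence}. Their informal explanation is that the remaining differences between the samplers can be absorbed into the scale of the learning rate.

\subsection{Motivation}

\subsubsection*{Limitation of ES bounds.}
Two methods with the same upper bound can have very different losses on a given problem. The bounds in \cite{gower,khaled,kawamoto} thus do not compare the actual curves.

\subsubsection*{Limitation of coupling and of exact asymptotics.}
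One can couple two runs and estimate the distance between their iterates, as in algorithmic stability \cite{hardt,lei}. Without strong convexity this estimate grows with the number of steps, and the resulting comparison of losses eventually becomes vacuous. Exact learning curves are available for least squares and multi-index models \cite{paquette,fan}, but these results concern random data in a high-dimensional limit.

\subsubsection*{Our question.}
Are the three samplers equivalent on each individual problem, uniformly in time? If so, how accurately, and is the rescaling of the learning rate really needed?

\subsection{Contributions}

We answer these questions for smooth convex losses. Table~\ref{tab} lists the accuracy $\eps$ for each pair of samplers.

\begin{table}[ht]
\centering
\caption{Discrepancy between samplers, for $2\le\tau\le n/2$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
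Pair & ES constants & Loss curves ($\eps$) & Order of $\eps$ proved optimal\\
\midrule
WR, NICE & $O(\tau/n)$ & $\sqrt{\tau/n}$ & for $n\le4\tau^2$\\
IND, NICE & $O(1/\tau)$ & $\tau^{-1/4}$ & always\\
WR, IND & $O(1/\tau+\tau/n)$ & $\tau^{-1/4}+\sqrt{\tau/n}$ & always\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item A change of sampler can be absorbed by factors $1\pm\eps$ in the step sizes, with relative error $O(\eps)$ in the training loss (\textbf{Theorem~\ref{thm:main}}). The bound involves no dimension, condition number or horizon, and $f$ need not have a minimizer. For most constant step sizes no adjustment is needed (\textbf{Corollary~\ref{cor:most}}).
\item The order $\tau^{-1/4}+\sqrt{\tau/n}$ cannot be improved (\textbf{Theorem~\ref{thm:sharp}}). Learning curves can thus be polynomially more sensitive to the sampler than the ES constants are.
\item At a prescribed common step size, equivalence is false even for smooth convex losses (\textbf{Theorem~\ref{thm:same}}). Without convexity, it is false even after rescaling (\textbf{Remark~\ref{rem:nonconvex}}).
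\end{itemize}

\section{Problem Setting and Assumptions}

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where $n\ge2$. The batch size is an integer $\tau\in[1,n]$.

\begin{assumption}[Smooth convex losses]\label{as}
Each $f_i\colon\R^d\to[0,\infty)$ is convex and $L_{\max}$-smooth, and $f$ is $L$-smooth. We write $\Lambda=L+L_{\max}/\tau$.
\end{assumption}

Least-squares and logistic regression satisfy this assumption. Replacing $f_i$ by $f_i-\inf f_i$ leaves the iterates unchanged and replaces $f$ by $f-f^\star+\Delta^{\inf}$. When $\Delta^{\inf}=0$, our relative bounds therefore apply to the optimality gap as well.

\subsection{Samplers}

A mini-batch is a random count vector $N\in\mathbb{Z}_{\ge0}^n$ with $\E N_i=\tau/n$. It gives the unbiased stochastic gradient $g_N(x)=\frac1\tau\sum_iN_i\nabla f_i(x)$. The word \emph{sampler} refers to one of the following laws of $N$.
\begin{itemize}
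\item WR: $N$ counts $\tau$ independent uniform draws from $\{1,\dots,n\}$.
\item NICE: $N$ is the indicator of a uniformly random subset of size $\tau$.
\item IND: the $N_i$ are independent Bernoulli variables with mean $\tau/n$.
\end{itemize}
SGD with sampler $s$ and deterministic positive step sizes $\boldsymbol\eta=(\eta_k)$ is $x_{k+1}=x_k-\eta_kg_{N^k}(x_k)$, where $N^0,N^1,\dots$ are independent with law $s$. All runs on a problem start at the same point $x_0$, and we assume $f(x_0)>0$. The \emph{mean training loss} is
\[
F_s(\boldsymbol\eta,K)=\frac{\sum_{k<K}\eta_k\,\E f(x_k)}{\sum_{k<K}\eta_k}.
\]
For a constant step size $\eta$ we write $F_s(\eta,K)$.

\subsection{Second-Moment Bounds}

For vectors $z=(z_1,\dots,z_n)$ with mean $\bar z$, put $\|z\|_\tau^2=\|\bar z\|^2+\frac1{\tau n}\sum_i\|z_i\|^2$. The variance of $\frac1\tau\sum_iN_iz_i$ under WR, NICE and IND is, respectively,
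\[
\frac1{\tau n}\sum_i\|z_i-\bar z\|^2,\qquad
\frac{n-\tau}{n-1}\,\frac1{\tau n}\sum_i\|z_i-\bar z\|^2,\qquad
\frac{n-\tau}{n}\,\frac1{\tau n}\sum_i\|z_i\|^2 .
\]
Hence every sampler satisfies
\begin{equation}\label{eq:second}
\E\Big\|\frac1\tau\sum_iN_iz_i\Big\|^2\le\|z\|_\tau^2 .
\end{equation}
Let $G(x)=(\nabla f_1(x),\dots,\nabla f_n(x))$ and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The standard inequalities $\|\nabla f(x)\|^2\le2Lf(x)$ and $\|\nabla f(x)-\nabla f(y)\|^2\le2LD(x,y)$, together with their versions for each $f_i$, give
\begin{equation}\label{eq:G}
\|G(x)\|_\tau^2\le2\Lambda f(x),\qquad
\|G(x)-G(y)\|_\tau^2\le2\Lambda\min\{D(x,y),D(y,x)\}.
\end{equation}

\subsection{Distance between Samplers}

\begin{definition}
Samplers $s,s'$ are \emph{$\eps$-close} if there is a coupling of $N\sim s$ and $N'\sim s'$ such that, for all $z$,
\begin{equation}\label{eq:close}
\E\Big\|\frac1\tau\sum_i(N_i-N_i')z_i\Big\|^2\le\eps^2\|z\|_\tau^2 .
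\end{equation}
\end{definition}

Every sampler is $\eps$-close to itself for all $\eps$. The following proposition is proved in Appendix~\ref{app:close}.

\begin{proposition}[Closeness of the three samplers]\label{prop:close}
Each pair of samplers is $\eps$-close for the value of $\eps$ in Table~\ref{tab}.
\end{proposition}

\section{Main Result}

When two coupled runs use the same step size, their function values cancel in the recursion for the squared distance. When one run is faster by a factor $1+\eps$, the difference of the function values survives with a coefficient of order $\eps$. The mismatch of speeds and the mismatch of samplers both cost only $\eps^2$.

\begin{lemma}[One-step comparison at two speeds]\label{lem:step}
Let Assumption~\ref{as} hold, and let $N\sim s$ and $N'\sim s'$ satisfy \eqref{eq:close} with $\eps\in(0,1)$. Let $\eta>0$ satisfy $\kappa:=(1+\eps)^2\Lambda\eta/2<1$. For $x,y\in\R^d$ and $\sigma\in\{-1,1\}$, put
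\[
x^+=x-(1+\sigma\eps)\eta\,g_N(x),\qquad y^+=y-\eta\,g_{N'}(y).
\]
Then
\[
\E\|x^+-y^+\|^2\le\|x-y\|^2-2\sigma\eps\eta\,(f(x)-f(y))+\frac{8\eps^2\Lambda\eta^2}{1-\kappa}\,f(y).
\]
\end{lemma}

\begin{proof}
Write $a=(1+\sigma\eps)\eta$ and $W=a\,g_N(x)-\eta\,g_{N'}(y)$. We have
\[
\langle\nabla f(x),x-y\rangle=f(x)-f(y)+D(y,x),\qquad
\langle\nabla f(y),x-y\rangle=f(x)-f(y)-D(x,y).
\]
Unbiasedness therefore gives
\begin{equation}\label{eq:identity}
\E\|x^+-y^+\|^2=\|x-y\|^2-2(a-\eta)(f(x)-f(y))-2aD(y,x)-2\eta D(x,y)+\E\|W\|^2 .
\end{equation}
Decompose
\begin{equation}\label{eq:W}
W=a\,(g_N(x)-g_N(y))+(a-\eta)\,g_N(y)+\eta\,(g_N(y)-g_{N'}(y)),
\end{equation}
and put $\rho=\|G(x)-G(y)\|_\tau$. By Minkowski's inequality and \eqref{eq:second}--\eqref{eq:close},
\[
\E\|W\|^2\le\Big(a\rho+2\eps\eta\sqrt{2\Lambda f(y)}\Big)^2
\le\frac{a^2\rho^2}{\kappa}+\frac{8\eps^2\Lambda\eta^2}{1-\kappa}\,f(y).
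\]
The function $a\mapsto a^2/(a+\eta)$ is increasing and $a\le(1+\eps)\eta$, so $\Lambda a^2/(a+\eta)\le\kappa$. By \eqref{eq:G},
\[
\frac{a^2\rho^2}{\kappa}\le\frac{(a+\eta)\rho^2}{\Lambda}\le2aD(y,x)+2\eta D(x,y).
\]
Substituting these bounds into \eqref{eq:identity} proves the lemma.
\end{proof}

\begin{theorem}[Equivalence up to a rescaling of the step size]\label{thm:main}
Let Assumption~\ref{as} hold, and let $s,s'$ be $\eps$-close with $\eps\in(0,1)$. Suppose that $\eta_{\max}=\sup_k\eta_k$ satisfies $(1+\eps)^2\Lambda\eta_{\max}<2$, and put
\[
c=\frac{8\Lambda\eta_{\max}}{2-(1+\eps)^2\Lambda\eta_{\max}} .
\]
\begin{enumerate}
\item[(i)] For all $K\ge1$,
\[
F_s((1+\eps)\boldsymbol\eta,K)\le(1+c\eps)F_{s'}(\boldsymbol\eta,K),\qquad
F_s((1-\eps)\boldsymbol\eta,K)\ge(1-c\eps)F_{s'}(\boldsymbol\eta,K).
\]
\item[(ii)] Let $(y_k)$ be SGD with sampler $s'$ and step sizes $\eta_k$. There are deterministic signs $\sigma_0,\sigma_1,\dots$, depending on the problem, such that SGD $(x_k)$ with sampler $s$ and step sizes $(1+\sigma_k\eps)\eta_k$ satisfies
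\[
\sum_{k<K}\eta_k\,\big|\E f(x_k)-\E f(y_k)\big|\le c\eps\sum_{k<K}\eta_k\,\E f(y_k)\qquad\text{for all }K\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take any deterministic signs $\sigma_k$, and drive $(x_k,y_k)$ by independent copies of the coupling in \eqref{eq:close}. Apply Lemma~\ref{lem:step} conditionally on the past, take expectations and divide by $2\eps$:
\[
\sigma_k\eta_k\big(\E f(x_k)-\E f(y_k)\big)\le\frac{\E\|x_k-y_k\|^2-\E\|x_{k+1}-y_{k+1}\|^2}{2\eps}+c\eps\,\eta_k\E f(y_k).
\]
Since $x_0=y_0$, summation gives
\[
\sum_{k<K}\sigma_k\eta_k\big(\E f(x_k)-\E f(y_k)\big)\le c\eps\sum_{k<K}\eta_k\E f(y_k).
\]
The choices $\sigma_k\equiv1$ and $\sigma_k\equiv-1$ give (i). The number $\E f(x_k)$ depends only on the signs $\sigma_0,\dots,\sigma_{k-1}$. We may thus define $\sigma_k$ recursively as the sign of $\E f(x_k)-\E f(y_k)$, with $\sigma_k=1$ in case of equality. This gives (ii).
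\end{proof}

Part (i) shows that any schedule tuned for one sampler transfers to another, with a loss factor of at most $1+c\eps$, after multiplication by the known number $1+\eps$. Part (ii) reproduces the whole curve. If $\Lambda\eta_{\max}\le1/8$, then $c\le2/3$.

The next corollary compares samplers at the same step size. Its proof is in Appendix~\ref{app:most}.

\begin{corollary}[Equivalence at most step sizes]\label{cor:most}
Let Assumption~\ref{as} hold, and let $s,s'$ be $\eps$-close with $\eps\in(0,1)$. For all $K\ge1$ and $0<\bar\eta\le1/(8\Lambda)$,
\[
\frac1{\log2}\int_{\bar\eta/2}^{\bar\eta}\left|\log\frac{F_s(\eta,K)}{F_{s'}(\eta,K)}\right|\frac{d\eta}{\eta}\le10\,\eps .
\]
\end{corollary}

\paragraph{Example: least squares.}
For $f_i(x)=\frac12(a_i^\top x-b_i)^2$ there are no exceptional step sizes. Suppose that $\Lambda\eta_{\max}\le1/2$, and put $J(x,y)=D(x,y)+D(y,x)$. With $a=\eta$ in \eqref{eq:W}, we get
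\[
\E\|W\|^2\le2\eta^2\Lambda J(x,y)+4\eps^2\eta^2\Lambda f(y)\le\eta J(x,y)+2\eps^2\eta f(y).
\]
Summing \eqref{eq:identity} then gives $\sum_k\eta_k\E J(x_k,y_k)\le2\eps^2\sum_k\eta_k\E f(y_k)$. For least squares, $J(x,y)\ge2(\sqrt{f(x)}-\sqrt{f(y)})^2$ by the triangle inequality. Therefore
\[
\Big|\sqrt{F_s(\boldsymbol\eta,K)}-\sqrt{F_{s'}(\boldsymbol\eta,K)}\Big|\le\eps\sqrt{F_{s'}(\boldsymbol\eta,K)} .
\]
Theorem~\ref{thm:same} shows that this does not extend to all convex losses.

\section{Limits of the Equivalence}

\subsection{Optimality of the Accuracy}

The ES constants suggest an error of order $1/\tau+\tau/n$. The next theorem, proved in Appendix~\ref{app:sharp}, shows that the roots in Table~\ref{tab} are unavoidable.

\begin{theorem}[Matching lower bound]\label{thm:sharp}
There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $2\le\tau\le n/2$, let $s\ne s'$ be samplers, and let $\eps$ be given by Table~\ref{tab}. If $\{s,s'\}=\{\WR,\NICE\}$, suppose also that $n\le4\tau^2$. Then there is a problem on $\R^{n+3}$ that satisfies Assumption~\ref{as} with $\Lambda\le1/8$ and for which
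\[
\Big|\sum_{k=0}^2\big(\E f(x_k)-\E f(y_k)\big)\Big|\ge c_0\eps\sum_{k=0}^2\E f(y_k).
\]
Here $x_0=y_0=0$, the run $(y_k)$ uses $s'$ with step size $1$, and the run $(x_k)$ uses $s$ with any step sizes in $[1-c_0\eps,1+c_0\eps]$.
\end{theorem}

Thus both parts of Theorem~\ref{thm:main} fail if $\eps$ is replaced by $c_0\eps$. For (ii) this is immediate, because $c\le2/3$. For (i), the continuous function $a\mapsto F_s(a,3)-F_{s'}(1,3)$ keeps one sign on $[1-c_0\eps,1+c_0\eps]$, so one of the two inequalities is violated.

\subsection{Failure at a Common Step Size}

Let $q_\tau$ be the probability that a Poisson variable with mean $\tau$ exceeds $\tau$. It tends to $1/2$ as $\tau\to\infty$.

\begin{theorem}[The rescaling is necessary]\label{thm:same}
Let $\tau\ge1$ and $\xi>0$. There is a horizon $K$ such that, for all sufficiently large $n$, some problem on $\R^{2n}$ with $x_0=0$ satisfies Assumption~\ref{as} with $\Lambda\le1/8$, has $|f^\star-24\tau|\le\xi$, and gives
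\[
F_{\WR}(1,K)-f^\star\le\xi,\qquad
F_{\NICE}(1,K)-f^\star\le\xi,\qquad
F_{\IND}(1,K)-f^\star\ge\frac{\tau q_\tau}{2}-\xi .
\]
\end{theorem}

In particular, the ratio of the mean optimality gaps is unbounded for every $\tau$. Moreover, $F_{\IND}(1,K)\ge1.01\,F_{\NICE}(1,K)$ is possible with $\tau^{-1/4}+\sqrt{\tau/n}$ arbitrarily small.

The proof is in Appendix~\ref{app:same}; the idea is as follows. Each draw raises a fresh coordinate to $1$. The loss contains a maximum of two branches. The first pushes down the $m$ largest coordinates, and the second spreads the same push over the $M\gg m$ largest. If the second branch is active a fraction $\lambda$ of the time, then both branches settle near $\lambda/2$, whatever $\lambda$ is. An arbitrarily weak signal can break this tie and so determine the loss. Our signal is the occurrence of a batch with more than $\tau$ elements.

\subsection{Nonconvex Losses and Shuffling}

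\begin{remark}[Convexity is necessary]\label{rem:nonconvex}
Let $d=1$, $2\le\tau\le n$ and $x_0=0$. Take $f_1(x)=\frac12(x-3)^2$ and $f_2=\dots=f_n=h$, where $h\ge0$ has a Lipschitz derivative, $h'(-1)=0$, $h'(0)=3$, and $h=f_1$ on $[2,\infty)$. For $0<\eta\le1/L_{\max}$ and any batch of size $\tau$, the map $x\mapsto x-\eta g_N(x)$ is nondecreasing and preserves $[-1,3]$.

Under NICE we always have $g_N(0)\ge0$, so $x_k\le0$ and $f(x_k)\ge9/(2n)$ for all $k$. Under WR there is almost surely a long run of batches that contain only the index $1$. It brings the iterate into $[2,3]$, after which $f(x_k)\to0$. By bounded convergence, $F_{\NICE}(\eta,K)/F_{\WR}(\eta',K)\to\infty$ as $K\to\infty$, for all $\eta,\eta'\in(0,1/L_{\max}]$.
\end{remark}

\begin{remark}[Shuffling is different]
Let $d=n$, let $f_i(x)$ be $\tau/32$ times the square of the $i$-th coordinate, and take step size $1$. Put $\alpha=1-(15/16)^2$. After a fraction $t$ of the first epoch, random shuffling has multiplied the expected loss by $1-\alpha t$. Under NICE the factor is $(1-\alpha\tau/n)^{tn/\tau}$, which tends to $e^{-\alpha t}$ as $\tau/n\to0$. The equivalence therefore does not extend to shuffling.
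\end{remark}

\section{Related Work}

The question, and the suggestion that the learning rate absorbs the choice of sampler, come from \cite{kawamoto}. The one-step variances of the samplers are computed or compared in \cite{gower,khaled,ziyin,birrell}. The closest results on actual curves that we know are asymptotic: \cite{paquette} treats random least squares, and \cite{fan} treats multi-index models with sublinear batch sizes. Shuffling has been compared with independent draws through coupling \cite{nagaraj} and through worst-case rates \cite{liu}. We are not aware of an earlier relative comparison of the three samplers that holds on every smooth convex problem and for every horizon.

Our proofs use several known ideas. Coupled runs of SGD appear in \cite{hardt}, and \cite{lei} combines them with the bound $\|\nabla f_i\|^2\le2L_{\max}f_i$. Comparing two evolutions at different speeds is familiar from evolution variational inequalities \cite{ambrosio} and space-time Wasserstein estimates \cite{kuwada}; Lemma~\ref{lem:step} is a discrete stochastic relative of those arguments. Lower bounds for SGD have been built from smooth interpolation in \cite{drori}, and from maxima over fresh coordinates in \cite{harvey}.

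\section{Conclusions}

For smooth convex losses, macroscopic equivalence holds up to a rescaling of the step size, and its worst-case accuracy has order $\tau^{-1/4}+\sqrt{\tau/n}$. Neither the rescaling nor convexity can be dropped. The agreement observed for neural networks in \cite{kawamoto} therefore cannot be explained by the ES constants alone. Two points remain open for the single pair WR, NICE: whether $\sqrt{\tau/n}$ is optimal when $\tau\ll\sqrt n$, and whether the rescaling is necessary.

\appendix

\section{Proof of Proposition~\ref{prop:close}}\label{app:close}

\subsection*{Case 1 (WR and NICE)}
Draw $N\sim\WR$, and let $N'$ indicate a uniformly random set of size $\tau$ that contains the support of $N$. By symmetry, $N'\sim\NICE$. The vector $\Delta=N-N'$ is exchangeable and has sum zero, so $\E\Delta_i\Delta_j=-\E\Delta_1^2/(n-1)$ for $i\ne j$. It follows that
\[
\E\Big\|\sum_i\Delta_iz_i\Big\|^2=\frac{\E\|\Delta\|^2}{n-1}\sum_i\|z_i-\bar z\|^2 .
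\]
Exactly $\sum_i(N_i-1)_+$ entries of $\Delta$ equal $-1$. Hence
\[
\|\Delta\|^2=\sum_i\big((N_i-1)_+^2+(N_i-1)_+\big)=\sum_iN_i(N_i-1),
\]
which has mean $\tau(\tau-1)/n$. The left side of \eqref{eq:close} is thus at most $\frac{\tau-1}{n-1}\|z\|_\tau^2\le\frac\tau n\|z\|_\tau^2$.

\subsection*{Case 2 (IND and NICE)}
Take a uniformly random permutation and an independent $S\sim\mathrm{Binomial}(n,\tau/n)$. Let $N$ indicate the first $S$ elements of the permutation and $N'$ the first $\tau$. Then $N\sim\IND$ and $N'\sim\NICE$. Given $S$, the vector $N-N'$ is, up to sign, the indicator of a uniformly random set of size $|S-\tau|$. Therefore
\[
\E\Big\|\sum_i(N_i-N_i')z_i\Big\|^2\le\E(S-\tau)^2\,\|\bar z\|^2+\frac{\E|S-\tau|}{n}\sum_i\|z_i\|^2 .
\]
Since $\E(S-\tau)^2\le\tau$ and $\E|S-\tau|\le\sqrt\tau$, division by $\tau^2$ gives the bound $\tau^{-1/2}\|z\|_\tau^2$.

\subsection*{Case 3 (WR and IND)}
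Glue the two couplings along their NICE marginal and apply Minkowski's inequality. \qed

\section{Proof of Corollary~\ref{cor:most}}\label{app:most}

We first show that
\begin{equation}\label{eq:double}
F_s(a,K)\le12\,F_s(2a,K)\qquad\text{for }0<a\le1/(8\Lambda).
\end{equation}
Let $(x_k)$ be SGD with step size $a$. Let $y_0=x_0$. At each time, according to an independent coin, let $y_k$ take an SGD step of size $2a$ with probability $1/4$ and stay in place otherwise. Convexity, \eqref{eq:second} and \eqref{eq:G} give
\[
\E\|x_{k+1}-y_{k+1}\|^2\le\E\|x_k-y_k\|^2-a\,\E[f(x_k)-f(y_k)]+4\Lambda a^2\,\E[f(x_k)+f(y_k)].
\]
As $4\Lambda a\le1/2$, summation yields $\sum_{k<K}\E f(x_k)\le3\sum_{k<K}\E f(y_k)$. Before time $K$, the process $(y_k)$ visits only the first $K$ iterates of an SGD run with step size $2a$. Its holding times have mean $4$ and are independent of those iterates. This proves \eqref{eq:double}.

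Put $u_s(r)=\log F_s(e^r,K)$, $r_0=\log(\bar\eta/2)$, $I=[r_0,r_0+\log2]$ and $h=\log(1+\eps)$. Theorem~\ref{thm:main}(i), applied to $(s,s')$ and to $(s,s)$, gives
\[
u_s(r+h)\le\min\{u_s(r),u_{s'}(r)\}+\eps\qquad(r\in I).
\]
Hence $(u_s(r)-u_{s'}(r))_+\le u_s(r)-u_s(r+h)+\eps$. Integrating and using \eqref{eq:double}, we obtain
\[
\int_I(u_s-u_{s'})_+\,dr\le\int_{r_0}^{r_0+h}\big(u_s(r)-u_s(r+\log2)\big)\,dr+\eps\log2\le\eps\log24 .
\]
Add the same bound with $s$ and $s'$ exchanged, and note that $2\log24<10\log2$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use the interpolation theorem of Taylor, Hendrickx and Glineur \cite{taylor}. Given finitely many triples $(p_j,\zeta_j,h_j)\in\R^d\times\R^d\times\R$, there is an $L$-smooth convex function $H$ on $\R^d$ with $H(p_j)=h_j$ and $\nabla H(p_j)=\zeta_j$ for all $j$ if and only if
\begin{equation}\label{eq:interp}
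h_i-h_j-\langle\zeta_j,p_i-p_j\rangle\ge\frac1{2L}\|\zeta_i-\zeta_j\|^2\qquad\text{for all }i,j .
\end{equation}
In this appendix, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

\subsection*{Step 1 (a statistic that separates the samplers)}
For $N\in\mathbb{Z}_{\ge0}^n$ with $S=\sum_iN_i$, define
\[
\psi_1(N)=\sqrt{(S-\tau)_+},\qquad\psi_2(N)=\sqrt{\#\{i:N_i\ge2\}} .
\]
Both functions vanish at $0$, and on integer vectors both satisfy
\begin{equation}\label{eq:lip}
|\psi(N)-\psi(N')|^2\le|\psi(N)^2-\psi(N')^2|\le\|N-N'\|_1\le\|N-N'\|^2 .
\end{equation}
The function $\psi_1$ vanishes under WR and NICE, and $\psi_2$ vanishes under IND and NICE. In the two remaining cases we use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\E\sqrt X\ge(\E X)^{3/2}(\E X^2)^{-1/2}\qquad(X\ge0).
\end{equation}

Under IND, the centered variable $Z=S-\tau$ has $\tau/2\le\E Z^2\le\tau$ and $\E Z^4\le4\tau^2$. Taking $X=Z^2$ in \eqref{eq:holder} gives $\E Z_+=\frac12\E|Z|\gtrsim\sqrt\tau$. Taking $X=Z_+$ then gives $\E\psi_1\gtrsim\tau^{1/4}$.

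Under WR, suppose that $\mu=\tau^2/n\ge1/4$, and let $X=\psi_2^2$. Then
\[
\E X\ge n\binom\tau2n^{-2}(1-1/n)^{\tau-2}\ge\mu/8 .
\]
Also $X\le Y$, where $Y$ is the number of pairs of draws that coincide. The variable $Y$ is a sum of pairwise independent indicators with $\E Y\le\mu/2$, so $\E X^2\le\mu/2+\mu^2/4\le3\mu^2$. By \eqref{eq:holder}, $\E\psi_2\gtrsim\tau/\sqrt n$.

Choose $\psi=\psi_1$ for the pair IND, NICE and $\psi=\psi_2$ for the pair WR, NICE. For WR, IND, choose $\psi_1$ if $\tau^{-1/4}\ge\sqrt{\tau/n}$, and $\psi_2$ otherwise; in the latter case $n\le\tau^{3/2}$, so $\mu\ge1$. In every case $\psi$ vanishes under one sampler of the pair. Under the other,
\begin{equation}\label{eq:signal}
\E\psi\gtrsim\eps\sqrt\tau,\qquad\text{and }S\ge\tau\text{ whenever }\psi>0 .
\end{equation}

\subsection*{Step 2 (two problems)}
Let $\beta=1/128$. There is a $2\beta$-smooth convex function $H$ on $\R^n\times\R$ with
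\[
H(N,0)=\frac\beta2\|N\|^2,\qquad\nabla H(N,0)=\beta\,(N,-\psi(N))\qquad\text{for all }N\in\{0,\dots,\tau\}^n .
\]
Indeed, \eqref{eq:interp} reads $\frac\beta2\|N-N'\|^2\ge\frac\beta4(\|N-N'\|^2+|\psi(N)-\psi(N')|^2)$, which follows from \eqref{eq:lip}. The value and gradient of $H$ vanish at the origin, so $H\ge0$.

For $x=(w,u,t,r)\in\R^n\times\R^3$, with $w(i)$ the $i$-th coordinate of $w$, define
\[
f_i^\pm(x)=\frac\tau{2\beta}(1-\beta w(i))^2+H(w,u)+\frac\beta2\Big[(r-\sqrt\tau)^2+(t-r)^2+(t\pm u)^2\Big].
\]
Both problems satisfy Assumption~\ref{as} with $L=8\beta$ and $L_{\max}=(\tau+7)\beta$, so $\Lambda\le1/8$.

Run SGD from $0$ with step size $1$, and let $S_k$ be the size of the batch $N^k$. Then
\[
x_1=(N^0,\,0,\,0,\,\beta S_0/\sqrt\tau),\qquad
u_2=\beta\,\psi(N^0)\frac{S_1}\tau,\qquad
t_2=\beta^2\sqrt\tau\,\frac{S_0S_1}{\tau^2}.
\]
The term $(t\pm u)^2$ has zero gradient at $x_0$ and $x_1$, so $x_0,x_1,x_2$ are the same for both problems. Let $T^\pm=\sum_{k=0}^2\E f^\pm(x_k)$. Since $f^+-f^-=2\beta tu$,
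\[
T^+-T^-=2\beta^4\sqrt\tau\;\E\Big[\frac{S_1^2}{\tau^2}\Big]\,\E\Big[\frac{S_0}\tau\psi(N^0)\Big].
\]
This is zero under one sampler of the pair. Under the other it is $\gtrsim\eps\tau$, by \eqref{eq:signal} and $\E S_1^2\ge\tau^2$. For at least one of the two signs, the values of $T^\pm$ under $s$ and $s'$ therefore differ by $\gtrsim\eps\tau$. Fix that problem and call it $f$.

\subsection*{Step 3 (perturbed step sizes)}
We have $0<f(0)\le65\tau$. By \eqref{eq:second}, \eqref{eq:G} and $\Lambda\le1/8$, the function $\sqrt f$ is $1$-Lipschitz, and
\[
\E\|g_N(x)\|^2\le f(x),\qquad\E\|g_N(x)-g_N(y)\|^2\le\|x-y\|^2 .
\]
Hence every run with step sizes at most $2$ has $\E f(x_k)\le9^kf(0)$.

Let $(x_k)$ use step sizes in $[1-\theta,1+\theta]$, where $\theta\le1/2$, and let $(\tilde x_k)$ use step size $1$ and the same batches. The numbers $e_k=(\E\|x_k-\tilde x_k\|^2)^{1/2}$ satisfy $e_0=0$ and $e_{k+1}\le2e_k+\theta(\E f(x_k))^{1/2}$. For $k\le2$ we obtain $e_k=O(\theta\sqrt\tau)$. The Cauchy--Schwarz inequality then gives $|\E f(x_k)-\E f(\tilde x_k)|=O(\theta\tau)$.

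Take $\theta=c_0\eps$ with $c_0$ small enough. The difference found in Step 2 remains $\gtrsim\eps\tau$, while $\sum_{k\le2}\E f(y_k)=O(\tau)$. Decreasing $c_0$ if necessary completes the proof. \qed

\section{Proof of Theorem~\ref{thm:same}}\label{app:same}

Let $\beta=1/48$, let $\delta$ be the reciprocal of a large integer, and put
\[
m=\delta^{-6},\qquad M=\delta^{-12},\qquad K=\delta^{-18},\qquad\omega=\frac\beta{2(\tau+1)} .
\]
Assume that $n\ge M>\tau$. In this appendix, the constants in $O(\cdot)$ depend only on $\tau$.

\subsection*{Step 1 (the problem)}
For $u\in\R^n$, let $\ell_j(u)$ be the mean of the $j$ largest absolute values of its coordinates. This norm is the support function of
\[
\mathcal B_j=\{\zeta:\|\zeta\|_\infty\le1/j,\ \|\zeta\|_1\le1\},
\]
whose elements satisfy $\|\zeta\|^2\le1/j$. For $x=(u,w)\in\R^n\times\R^n$, define
\[
\chi(w)=\delta^3\big(\ell_{\tau+1}(w)-(1-\omega)\delta\big)_+,\qquad
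\phi(x)=\max\Big\{\ell_m(u)-\tfrac12+\delta^5,\ \ell_M(u)+\chi(w)\Big\}.
\]
The function $\phi$ is convex, nonnegative and $2\delta^3$-Lipschitz. Its Moreau envelope
\[
\Phi(x)=\min_{x'}\Big\{\phi(x')+\frac\beta{2\tau}\|x-x'\|^2\Big\}
\]
is convex, nonnegative and $(\beta/\tau)$-smooth, and $\Phi=\phi+O(\delta^6)$. The losses are
\[
f_i(x)=\frac\tau{2\beta}\Big[(1-\beta u(i))^2+(\delta-\beta w(i))^2\Big]+\frac\beta2\|w\|^2+\tau\Phi(x).
\]
They satisfy Assumption~\ref{as} with $L=3\beta$ and $L_{\max}=(\tau+2)\beta$, so $\Lambda\le1/8$.

Let $\bar u$ be the mean of the coordinates of $u$. Then $\bar u\le\ell_M(u)\le\phi(x)$, and expansion of the first square gives
\begin{equation}\label{eq:flower}
f(x)\ge24\tau+\tau(\phi(x)-\bar u)-O(\delta^6).
\end{equation}
Since $f(0)=24\tau(1+\delta^2)$, we have $f^\star=24\tau+O(\delta^2)$.

The minimizer $\hat x=(\hat u,\hat w)$ in the definition of $\Phi(x)$ satisfies $\|\hat x-x\|=O(\delta^3)$ and $\nabla\Phi(x)\in\partial\phi(\hat x)$. By the rule for the subdifferential of a maximum,
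\begin{equation}\label{eq:zeta}
\zeta:=\nabla_u\Phi(x)=(1-\lambda)\zeta^m+\lambda\zeta^M,\qquad\zeta^j\in\partial\ell_j(\hat u)\subset\mathcal B_j ,
\end{equation}
where $\lambda\in[0,1]$ and only branches that are active at $\hat x$ receive positive weight. As $\langle\zeta^j,\hat u\rangle=\ell_j(\hat u)$, we get
\begin{equation}\label{eq:phi}
\phi(x)=\langle\zeta,u\rangle-(1-\lambda)\big(\tfrac12-\delta^5\big)+\lambda\chi(w)+O(\delta^6).
\end{equation}
Indeed, this identity is exact with $\hat x$ in place of $x$, and $\phi$, $\chi$ and $\langle\zeta,\cdot\rangle$ are $O(\delta^3)$-Lipschitz.

\subsection*{Step 2 (the iterates)}
Let $\mathcal E$ be the event that no index is drawn more than once in the first $K$ batches. Under each sampler, $\mathbb P(\mathcal E)\ge1-(K\tau)^2/n$. Steps 2--4 are deterministic arguments on $\mathcal E$. We write $S_k$ for the size of $N^k$, and $\zeta_k,\lambda_k,\chi_k,\phi_k$ for the values at $x_k=(u_k,w_k)$.

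The function $\Phi$ is even in each coordinate, so each partial derivative vanishes where its coordinate is zero. The coordinates $u(i)$ and $w(i)$ thus remain zero until the index $i$ is drawn. Consequently,
\begin{equation}\label{eq:dyn}
u_{k+1}=u_k-S_k\zeta_k+N^k,\qquad
w_{k+1}=\Big(1-\frac{\beta S_k}\tau\Big)w_k-S_k\nabla_w\Phi(x_k)+\delta N^k .
\end{equation}
Here $N^k$ is a $0/1$ vector whose support is disjoint from the supports of the other terms on the right.

If $S_k>\tau$, then at least $\tau+1$ coordinates of $w_{k+1}$ equal $\delta$. With $I_0=0$ and $I_k=\mathbf 1\{S_{k-1}>\tau\}$ for $k\ge1$, this gives
\begin{equation}\label{eq:on}
\chi_k\ge\omega\delta^4I_k .
\end{equation}
Suppose instead that $S_k=\tau$ for all $k$. Take $\delta$ so small that $(1-\beta)\delta+2\tau\delta^3\le(1-\beta/2)\delta$. By induction, $\|w_k\|_\infty\le\delta$, and all but at most $\tau$ coordinates of $w_k$ have absolute value at most $(1-\beta/2)\delta$. Hence $\ell_{\tau+1}(w_k)\le(1-\omega)\delta$. Also $\|w_{k+1}\|\le(1-\beta)\|w_k\|+O(\delta)$. Therefore
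\begin{equation}\label{eq:off}
\chi_k=0\quad\text{and}\quad\|w_k\|=O(\delta)\qquad\text{under WR and NICE.}
\end{equation}

\subsection*{Step 3 (averaged estimates)}
For a sequence $(a_k)$, put $\Av[a]=\frac1{K\tau}\sum_{k<K}S_ka_k$. Let $Q=1+\frac1K\sum_{k<K}S_k^2$, so that $\Av[1]\le Q$. By \eqref{eq:dyn},
\begin{equation}\label{eq:energy}
\tfrac12\|u_{k+1}\|^2=\tfrac12\|u_k\|^2-S_k\big(\langle\zeta_k,u_k\rangle-\tfrac12\big)+\tfrac12S_k^2\|\zeta_k\|^2,
\qquad\|\zeta_k\|^2\le\delta^6 .
\end{equation}
Summing and using \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:loss}
\Av[\phi]=\tfrac12\Av[\lambda]+\Av[\lambda\chi]-\frac{\|u_K\|^2}{2K\tau}+O(\delta^5)Q .
\end{equation}

To estimate $\Av[\lambda]$, fix $j\in\{m,M\}$ and order the draws chronologically, in any order within a batch. Define $z_k\in\R^n$ as follows. The $\nu$-th most recent index drawn in $N^0,\dots,N^{k-1}$ receives the value $(1-\nu/j)_+$, for $\nu=1,2,\dots$, and undrawn indices receive $0$. Then
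\[
z_{k+1}=z_k-S_kh_k+\tilde N^k .
\]
Here $\tilde N^k$ is supported on the batch $N^k$, where its entries are at least $1-S_k/j$. The vector $h_k$ is supported on at most $j$ earlier draws and has entries in $[0,1/j]$, so $h_k\in\mathcal B_j$. It follows that
\[
\langle u_{k+1},z_{k+1}\rangle\ge\langle u_k,z_k\rangle-S_k\langle\zeta_k,z_k\rangle-S_k\ell_j(u_k)+S_k-2\delta^6S_k^2 .
\]
Subtract this from \eqref{eq:energy}. The quantity $V_k=\frac12\|u_k\|^2-\langle u_k,z_k\rangle$ then satisfies
\[
V_{k+1}\le V_k-S_kR_k+3\delta^6S_k^2,\qquad
R_k:=\langle\zeta_k,u_k\rangle-\langle\zeta_k,z_k\rangle-\ell_j(u_k)+\tfrac12 .
\]
We have $V_0=0$ and $V_K\ge\frac14\|u_K\|^2-\|z_K\|^2$, where $\|z_K\|^2\le M=\delta^6K$. Therefore
\begin{equation}\label{eq:R}
\frac{\|u_K\|^2}{4K\tau}+\Av[R]\le O(\delta^6)Q .
\end{equation}

\subsection*{Step 4 (the active branch)}
\emph{WR and NICE.} Take $j=m$. Then $\ell_m(z_k)\le\frac12$ and $\ell_M(z_k)\le m/M=\delta^6$, so \eqref{eq:zeta} gives $\langle\zeta_k,z_k\rangle\le\frac12(1-\lambda_k)+\delta^6$. Combining this with \eqref{eq:phi} and $\phi_k\ge\ell_m(u_k)-\frac12+\delta^5$, we get
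\[
R_k\ge\lambda_k(\delta^5-\chi_k)-O(\delta^6).
\]
Here $\chi_k=0$ and $Q=1+\tau^2$. Thus \eqref{eq:R} gives $\Av[\lambda]=O(\delta)$, and \eqref{eq:loss} gives
\begin{equation}\label{eq:fixed}
\frac1K\sum_{k<K}\phi_k=\Av[\phi]\le O(\delta).
\end{equation}

\emph{IND.} Take $j=M$. Then $\ell_m(z_k)\le1$ and $\ell_M(z_k)\le\frac12$, so $\langle\zeta_k,z_k\rangle\le1-\lambda_k/2$. Combining this with \eqref{eq:phi} and $\phi_k\ge\ell_M(u_k)+\chi_k$, we get
\[
R_k\ge(1-\lambda_k)(\chi_k-\delta^5)-O(\delta^6).
\]
By \eqref{eq:R}, the nonnegative quantities $\|u_K\|^2/K$ and $\Av[(1-\lambda)\chi]$ are both $O(\delta^5)Q$. By \eqref{eq:on}, $\Av[(1-\lambda)I]=O(\delta)Q$, so $\Av[\lambda]\ge\Av[I]-O(\delta)Q$. Now \eqref{eq:loss} gives
\begin{equation}\label{eq:ind}
\Av[\phi]\ge\tfrac12\Av[I]-O(\delta)Q .
\end{equation}

\subsection*{Step 5 (expectations)}
Fix $\delta$ and let $n\to\infty$. The norms $\|\nabla f_i(0)\|$ and the smoothness constants are bounded independently of $n$. Under WR and NICE, the same therefore holds for $\|x_k\|$ and $f(x_k)$ with $k<K$, on every sample path. In particular, the coordinate means of $u_k$ and $w_k$ tend to zero uniformly, and
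\[
f(x_k)=24\tau(1+\delta^2)+\frac\beta2\|w_k\|^2+\tau\Phi(x_k)+o(1).
\]
By \eqref{eq:off}, \eqref{eq:fixed} and $\mathbb P(\mathcal E)\to1$,
\[
\limsup_{n\to\infty}F_s(1,K)\le24\tau+O(\delta)\qquad(s=\WR,\NICE).
\]

Under IND, $S_k$ has mean $\tau$ and is independent of $x_k$. By \eqref{eq:flower} and $\phi-\bar u\ge0$,
\[
F_{\IND}(1,K)\ge24\tau+\tau\,\E\big(\mathbf 1_{\mathcal E}\,\Av[\phi-\bar u]\big)-O(\delta^6).
\]
On $\mathcal E$, \eqref{eq:dyn} and $\|\zeta_k\|_1\le1$ give $|\bar u_k|\le\frac2n\sum_{l<k}S_l$. Every moment of $S_k$ is bounded uniformly in $n$. Hence $\E(\mathbf 1_{\mathcal E}\Av[\bar u])\to0$, $\E(\mathbf 1_{\mathcal E^c}\Av[I])\to0$ and $\E Q=O(1)$. Finally,
\[
\E\Av[I]=(1-1/K)\,\mathbb P(S_0>\tau)\to(1-1/K)\,q_\tau .
\]
By \eqref{eq:ind},
\[
\liminf_{n\to\infty}F_{\IND}(1,K)\ge24\tau+\frac{\tau q_\tau}2-O(\delta).
\]
Since $f^\star=24\tau+O(\delta^2)$, the theorem follows by choosing $\delta$ small in terms of $\tau$ and $\xi$, and then $n$ large. \qed

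\end{document}
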